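# Almost geodesic transport and small congestion in the Heisenberg group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two critical exponents occur in congested transport on the Heisenberg group $\mathbb H^n$: $\frac{2n+3}{2n+2}$ for transport densities and $\frac{2n+2}{2n+1}$ for Wardrop equilibria. We determine what happens between them. In this range the transport density of an $L^p$ source is never in $L^p$ if the target has an atom, but arbitrarily small detours restore summability, and we find the sharp relation between the detour and the $L^p$ norm. Consequently the congestion function $1+\varepsilon i^{p-1}$ raises the transport cost by an amount of order $\varepsilon^{3/(2+(2n+2)(p-1))}$, or $\varepsilon\log(1/\varepsilon)$ at the first exponent. For atomic targets we identify the exact constants.

## 1. Introduction

Equilibria for congested traffic go back to Wardrop [18], and their variational description to Beckmann, McGuire and Winsten [6]. In the continuous model of Carlier, Jimenez and Santambrogio [9], the unknown is a measure on curves and the cost depends on its traffic intensity. When the curves are the segments of an optimal transport plan, the intensity is the transport density of Bouchitté and Buttazzo [7]. In $\mathbb R^d$ a single exponent governs both objects. If $p<\frac d{d-1}$, the transport density of an $L^p$ source is in $L^p$ for every target, by Santambrogio [16]. If $p\ge\frac d{d-1}$, an atom in the target prevents every traffic intensity from being in $L^p$.

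Circelli and Citti [10] carried this theory to $\mathbb H^n$, building on [2] and [11], and there two exponents appear. Let $N=2n+2$. They obtain a transport density in $L^p$ for $p<\frac{N+1}N$, and Wardrop equilibria for $p<\frac N{N-1}$. The second bound comes from the homogeneous dimension $N$. The first comes from the geodesic dimension $N+1$, which is the sharp exponent in Juillet's measure contraction property [12] and in the interpolation inequalities of [4, 5].

In this paper we ask what happens between the two exponents: must the traffic leave the geodesics, and at what price? Let the source be in $L^p$, with $1<p<\frac N{N-1}$. We show that, for any target, an optimal plan can be carried by curves whose length is at most $1+C\delta^3$ times the distance between their endpoints, and whose intensity satisfies
$$\int i^p\,dx\le C\int_\delta^1s^{-N(p-1)}\,ds$$
(Theorem 3.3). This is optimal whenever the target has an atom (Theorem 3.4). In particular, the exponent $\frac{N+1}N$ of [10] is sharp. By duality we also obtain a sharp stability inequality for 1-Lipschitz functions (Theorem 3.6).

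We then consider the congestion function $1+\varepsilon i^{p-1}$. In Euclidean space, convergence as $\varepsilon\to0$ was studied by Lorenz, Mahler and Meyer [13], and for an $L^p$ source with $p<\frac d{d-1}$ the additional cost is $O(\varepsilon)$ by [16]. In $\mathbb H^n$, if the target has an atom, the additional cost has exact order
$$\varepsilon,\qquad \varepsilon\log(1/\varepsilon),\qquad \varepsilon^{3/(2+N(p-1))},$$
according as $p$ is below, at or above $\frac{N+1}N$ (Theorem 4.1). For purely atomic targets we find the asymptotic constants in the two new regimes (Theorem 4.5). In the last regime the constant is the value of a one-dimensional mean field problem whose state variable is the curvature of the geodesics. It is a weighted version of the problems studied in [8, 15]. To our knowledge these regimes have not been observed before.

The reduction to finitely many atoms follows [16, 10], and the injectivity argument in Lemma 3.1 is a variant of the usual one for displacement interpolation [14]. Closeness of quasigeodesics to geodesics, which underlies our lower bound, was studied for other purposes in [3]. The upper bound has two new ingredients. Translating each geodesic vertically, in proportion to its curvature, creates no overlaps and improves the Jacobian. This gain is then realized by random horizontal curves with the original endpoints.

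Section 2 collects the preliminaries. Section 3 treats the summability of almost geodesic traffic plans. Section 4 is devoted to the small congestion limit and to its Wardrop equilibria.

## 2. Preliminaries

Unless otherwise stated,
$$1<p<\frac N{N-1},\qquad q=\frac p{p-1},\qquad b=N(p-1),\qquad \Lambda(\delta)=\int_\delta^1s^{-b}\,ds .$$
Thus $q>N$ and $b<p$, and $b=1$ corresponds to $p=\frac{N+1}N$. We identify absolutely continuous measures with their densities, and set $\|\cdot\|_p=+\infty$ on all other measures.

### 2.1. The Heisenberg group

Let $J$ be multiplication by the imaginary unit on $\mathbb C^n$, let $\langle\cdot,\cdot\rangle$ be the real inner product, and let $S$ be the unit sphere. The group $\mathbb H^n$ is $\mathbb C^n\times\mathbb R$ with the law
$$(\zeta,t)\cdot(\zeta',t')=\big(\zeta+\zeta',\,t+t'+\tfrac12\langle J\zeta,\zeta'\rangle\big).$$
Lebesgue measure is invariant under left and right translations. The center is $L=\{\zeta=0\}$, and we write $x+h=x\cdot(0,h)$ for $h\in\mathbb R$.

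A Lipschitz curve is *horizontal* if $\dot t=\frac12\langle J\zeta,\dot\zeta\rangle$. Its speed is $|\dot\zeta|$ and its length is denoted by $\ell_H$. We write $d$ for the Carnot–Carathéodory distance and $\nabla_H$ for the horizontal gradient.

We use the classical description of geodesics [2, 12]. With $\theta=kR$, put
$$\Gamma(R,v,k)=\Big(\frac{2\sin(\theta/2)}k\,e^{\theta J/2}v,\ \frac{\theta-\sin\theta}{2k^2}\Big).$$
This is an analytic diffeomorphism from $\{R>0,\ v\in S,\ |\theta|<2\pi\}$ onto $\mathbb H^n\setminus L$. The curve $s\mapsto\Gamma(s,v,k)$, $0\le s\le R$, has $\dot\zeta=e^{ksJ}v$ and is the unique geodesic from $0$ to its endpoint. We call $(R,v,k)$ *polar coordinates* and $k$ the *curvature*. We set $R(x)=d(0,x)$ also on $L$.

Let $\mathsf s(\theta)=\frac{\sin(\theta/2)}{\theta/2}$ and
$$P(\theta)=\frac{2\sin\frac\theta2-\theta\cos\frac\theta2}{\theta^3}=\frac14\int_0^1\xi^2\,\mathsf s(\xi\theta)\,d\xi,$$
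$$G=\mathsf s^{2n-1}P,\qquad B=\frac{2P}{\mathsf s},\qquad A=\frac12-\frac{2P\cos\frac\theta2}{\mathsf s^2}.$$
For $|\theta|<2\pi$, the functions $P$ and $B$ are bounded below by a positive constant, and $G$ decreases with $|\theta|$. Moreover $G(0)=\frac1{12}$ and $B(0)=\frac16$.

For $\varrho=|\zeta|=R\,\mathsf s(\theta)$ one computes
$$\partial_R\varrho=\cos\tfrac\theta2,\quad\partial_k\varrho=-R^2\theta P,\quad\partial_Rt=\tfrac\varrho2\sin\tfrac\theta2,\quad\partial_kt=R^3P\cos\tfrac\theta2.\tag{2.1}$$
The determinant is $R^3P$. Hence, with $\partial_t$ taken at fixed $\zeta$,
$$dx=R^NG(\theta)\,dR\,dv\,dk,\qquad\partial_tR=k,\qquad\partial_tk=\frac{\cos(\theta/2)}{R^3P(\theta)},\tag{2.2}$$
$$d\varrho^2+4\varrho^{-2}dt^2=dR^2+R^4B(\theta)^2dk^2.\tag{2.3}$$
In particular, for $0<s\le1$ the homothety $H_s:\Gamma(R,v,k)\mapsto\Gamma(sR,v,k)$ has Jacobian at least $s^{N+1}$, as proved in [12]. By a change of variables,
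$$\|(H_s)_\#\rho\|_p\le s^{-(N+1)/q}\|\rho\|_p.\tag{2.4}$$

**Lemma 2.1.** *Let $x=(\zeta,t)\ne0$, $R=R(x)$ and $h\in\mathbb R$. With absolute constants:*

1. *$|R(x+h)-R|\le4\pi|h|/R$;*
2. *$R(x+h)\le R+k(x)h+Ch^2/R^3$ if $x\notin L$;*
3. *$R-|\zeta|\ge c\,t^2/R^3$.*

*Proof.* By continuity we may assume $x\notin L$. Since $\partial_t(R^2)=2\theta$, we have $|R(x+h)^2-R^2|\le4\pi|h|$, which gives (1). If $|h|\le R^2/8\pi$, then (2) follows from Taylor's formula and (2.2). Otherwise it follows from (1) and $|k|\le2\pi/R$. Finally, $R-|\zeta|\ge cR\theta^2$ and $|t|\le R^2|\theta|/12$ give (3). ∎

**Lemma 2.2.**

1. *Along a horizontal curve of unit speed, at almost every time spent outside $L$,*
$$R^4B^2\dot k^2\le2(1-\dot R),\qquad\text{and}\qquad R^2|\dot v|^2\le C(1-\dot R)\ \text{ if }|\theta|\le1.$$
2. *A curve $R\mapsto\Gamma(R,v(R),k(R))$ with $v'=-RA(\theta)k'Jv$ is horizontal, and its speed is $(1+R^4B^2k'^2)^{1/2}$.*

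*Proof.* For a horizontal curve, the components of $\dot\zeta$ along $\zeta/\varrho$ and $J\zeta/\varrho$ are $\dot\varrho$ and $2\dot t/\varrho$. So (2.3) gives $R^4B^2\dot k^2\le1-\dot R^2\le2(1-\dot R)$.

The field $\partial_R$ is horizontal of unit length and $R$ is 1-Lipschitz, so $\partial_R=\nabla_HR$. Thus $\dot\sigma-\dot R\,\partial_R$ has squared norm $1-\dot R^2$. Now $\partial_Rv=0$, and $|\nabla_Hv|\le C/R$ on $\{|\theta|\le1\}$ because $v$ is invariant under dilations. This proves (1).

In (2), write $v=e^{\phi J}v_0$. Horizontality means $t'=\frac12\varrho^2(\phi'+\theta'/2)$, which by (2.1) is $\phi'=-RAk'$. Since $\zeta$ stays in a complex line, (2.3) gives the speed. ∎

### 2.2. Optimal transport and traffic plans

Let $\mu,\nu$ be compactly supported positive measures of equal finite mass. Let $W_1=W_1(\mu,\nu)$ be their optimal transport cost for $d$, and let $D$ be the largest distance between a point of $\operatorname{supp}\mu$ and a point of $\operatorname{supp}\nu$.

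A *traffic plan* is a measure $Q$ on horizontal curves $\sigma:[0,1]\to\mathbb H^n$ under which $\sigma(0)$ has law $\nu$ and $\sigma(1)$ has law $\mu$. Orienting the curves from the target to the source is convenient and changes nothing else. The *traffic intensity* $i_Q$ and the *detour* $\Delta(Q)$ are defined by
$$\int\varphi\,di_Q=\iint_0^1\varphi(\sigma)|\dot\sigma|_H\,ds\,dQ,\qquad\Delta(Q)=\int\big[\ell_H(\sigma)-d(\sigma(0),\sigma(1))\big]\,dQ .$$
We have
$$i_Q(\mathbb H^n)\ge W_1+\Delta(Q),\tag{2.5}$$
with equality if the endpoints form an optimal plan. If moreover $\Delta(Q)=0$, then $i_Q$ is a *horizontal transport density*.

Fix a Kantorovich potential $u$. This is a 1-Lipschitz function with $u(x)-u(y)=d(x,y)$ almost everywhere for every optimal plan, where $x$ has law $\mu$ and $y$ has law $\nu$. For an atom $y$ of $\nu$, the *cell*
$$V_y=\{x:u(x)-u(y)=d(x,y)\}$$
contains every geodesic from $y$ to one of its points.

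**Lemma 2.3.** *Distinct cells meet in a null set. If $\mu\ll dx$ and $\nu$ is purely atomic, the optimal plan is unique, and it couples $y$ with $\mu_y:=\mu|_{V_y}$.*

*Proof.* The function $d(y,\cdot)-d(y',\cdot)$ is continuous and nonconstant. It is analytic on the complement of $yL\cup y'L$, which is connected and of full measure. Hence its level sets are null, and both claims follow. ∎

## 3. Almost geodesic traffic plans on $\mathbb H^n$

### 3.1. Vertical averages of the displacement interpolation

Suppose first that $\nu$ is finitely atomic, and fix $v_0\in S$. Almost every $x$ lies in exactly one cell $V_y$ and can be written as $x=y\cdot\Gamma(R,v,k)$. Let $X$ be the set of such points with
$$1\le R\le2,\qquad|v-v_0|\le\tfrac14.$$
On $X$ we have $|k|<2\pi$, and we define $T_s(x)=y\cdot\Gamma(sR,v,k)$. We denote by $M_h$ the operator that averages a measure over the vertical translations by $h'\in[-h,h]$.

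**Lemma 3.1.** *Let $0\le\rho\in L^p(X)$. Then $\|(T_s)_\#\rho\|_p\le s^{-(N+1)/q}\|\rho\|_p$ for $0<s\le1$. Moreover, there are $h_0,C>0$, depending only on $n$ and $p$, such that*
$$\|M_h(T_s)_\#\rho\|_p\le C\,(s^{N-2}h)^{-1/q}\|\rho\|_p\qquad\text{for }0<s\le\tfrac18,\ 0<h\le h_0 .$$

*Proof.* On $X\cap V_y$ the map $T_s$ is a translate of $H_s$, with values in $V_y$. By Lemma 2.3, $T_s$ is injective once a null set is removed from $X$. The first bound follows from (2.4).

For the second, consider
$$F(x)=T_s(x)+h\,k(x).$$
On $X\cap V_y$ this is $T_s$ followed by the map $z\mapsto z+h\,k(y^{-1}z)$, whose Jacobian is $1+h\,\partial_tk$. At $y^{-1}T_s(x)$ we have $|\theta|\le2\pi s<1$. So (2.2) yields
$$\det DF\ge s^{N+1}\cdot c\,h\,s^{-3}=c\,s^{N-2}h.$$

We claim that $F$ is injective. Let $z=T_s(x)$. The point $z^{-1}x$ has curvature $k=k(x)$, and $u(x)=u(z)+d(z,x)$ with $d(z,x)\ge\frac12$. By Lemma 2.1(2), for every $\eta\in\mathbb R$,
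$$u(z+\eta)\ge u(x)-R(z^{-1}x-\eta)\ge u(z)+k\eta-C_1\eta^2 .$$
Suppose $F(x)=F(x')$, and put $z'=T_s(x')$ and $k'=k(x')$. Then $z'=z+\eta$ with $\eta=h(k-k')$. Adding the inequality above to the one with $z$ and $z'$ exchanged gives
$$\eta^2/h=(k-k')\eta\le2C_1\eta^2 .$$
If $h_0<1/(2C_1)$, this forces $\eta=0$. Hence $z=z'$ and $x=x'$.

A change of variables now gives $\|F_\#\rho\|_p\le C(s^{N-2}h)^{-1/q}\|\rho\|_p$. Since $[-h,h]\subset hk(x)+[-8h,8h]$, we have $M_h(T_s)_\#\rho\le8M_{8h}F_\#\rho$. Averaging does not increase the $L^p$ norm, so the proof is complete. ∎

### 3.2. $p$-summability of the traffic intensity

We next produce these vertical averages with horizontal curves.

**Proposition 3.2.** *There are $\delta_0,C>0$, depending only on $n$ and $p$, with the following property. Let $0\le\rho\in L^p(X)$ and $0<\delta\le\delta_0$. Then there is a traffic plan $Q$ with final marginal $\rho$, joining each $x$ to the atom of its cell, such that*
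$$\|i_Q\|_p^p\le C\Lambda(\delta)\|\rho\|_p^p .$$
*Its curves have speed at most $3$ and length at most $R+C\delta^3$, and they coincide with $T_s(x)$ for $s\ge\delta$.*

*Proof.* **The curves.** On $(0,\delta)$ put
$$\lambda(s)=\frac{s(\delta-s)}\delta,\qquad\phi(s)=\log\frac s{\delta-s},$$
so that $\phi'=1/\lambda$, $|\lambda'|\le1$ and $|\lambda\lambda''|\le1$. Choose $\xi$ uniformly in the unit disc of $\mathbb R^2$, and let $(\xi_1(s),\xi_2(s))$ be its rotation by the angle $-\phi(s)$. Set
$$\tau=\delta\lambda^2\xi_1,\qquad\text{so that}\qquad\tau'=\delta\lambda(2\lambda'\xi_1+\xi_2),\qquad|\tau''|\le C\delta .$$
Extended by zero, $\tau$ is of class $C^{1,1}$.

Write $T_s(x)=(\zeta(s),t(s))$ and $w=-Jv_0$. If $\delta_0$ is small, the function $a=\langle Jw,\dot\zeta\rangle=\langle v_0,\dot\zeta\rangle$ takes values in $[\frac12,2]$ on $[0,\delta]$, and $|a'|\le C$. Put $\psi=\tau'/a$ on $[0,\delta]$ and $\psi=0$ afterwards, and define
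$$\sigma_{x,\xi}(s)=T_s(x)\cdot\big(\psi(s)w,\tau(s)\big).$$
By the group law, this curve is horizontal exactly when $\tau'=\psi\langle Jw,\dot\zeta\rangle$, which holds. It has the same endpoints as the geodesic. Let $Q$ be its law when $x$ is distributed according to $\rho$, independently of $\xi$.

**Length.** We have $|\psi'|\le C\delta$, so the speed is at most $3$, and
$$|\dot\zeta+\psi'w|\le R+\frac{\psi'\langle\dot\zeta,w\rangle}R+\frac{\psi'^2}{2R}.$$
Since $\ddot\zeta=RkJ\dot\zeta$, the middle term integrates to zero:
$$\int_0^\delta\psi'\langle\dot\zeta,w\rangle\,ds=Rk\int_0^\delta\psi a\,ds=Rk\int_0^\delta\tau'\,ds=0.$$
Hence $\ell_H(\sigma_{x,\xi})\le R+C\delta^3$.

**Intensity for $s<\delta$.** For fixed $x$ and $s$, the random vector
$$\Big(\frac\psi{\delta\lambda},\frac\tau{\delta\lambda^2}\Big)=\Big(\frac{2\lambda'\xi_1+\xi_2}a,\ \xi_1\Big)$$
has density at most $a/\pi\le1$, supported in $[-6,6]\times[-1,1]$. This bound is independent of $x$. So the law of $\sigma(s)$ is at most twice the integral, over $\eta\in[-6,6]$, of the right translates of $M_{\delta\lambda^2}(T_s)_\#\rho$ by $(\eta\delta\lambda w,0)$. By Lemma 3.1 and Minkowski's inequality, the part of $i_Q$ coming from $s<\delta$ has norm at most
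$$C\|\rho\|_p\int_0^\delta(s^{N-2}\delta\lambda^2)^{-1/q}ds=C\|\rho\|_p\,\delta^{1-\frac{N+1}q}\int_0^1\big(s^N(1-s)^2\big)^{-1/q}ds .$$
The last integral is finite because $q>N$. The $p$-th power of $\delta^{1-(N+1)/q}$ is $\delta^{1-b}\le C\Lambda(\delta)$.

**Intensity for $s\ge\delta$.** This part is at most $2\sum_{2^{-j}>\delta}a_j$, where $j\ge0$ and
$$a_j=\int_{2^{-j-1}}^{2^{-j}}(T_s)_\#\rho\,ds .$$
Lemma 3.1 gives $\|a_j\|_p^p\le C2^{-j(1-b)}\|\rho\|_p^p$. The measure $a_j$ is concentrated on $\bigcup_y\{z\in V_y:2^{-j-1}\le d(y,z)\le2^{1-j}\}$, and almost every point lies in at most three of these sets. Therefore
$$\Big\|\sum a_j\Big\|_p^p\le C\sum\|a_j\|_p^p\le C\Lambda(\delta)\|\rho\|_p^p .\qquad∎$$

**Theorem 3.3.** *There are $\delta_0,C>0$, depending only on $n$ and $p$, such that the following holds. Let $\mu\in L^p$, let $\nu$ be arbitrary, and let $0<\delta\le\delta_0$. Then there is a traffic plan $Q$ whose endpoints form an optimal plan, and such that*
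$$\ell_H(\sigma)\le(1+C\delta^3)\,d(\sigma(0),\sigma(1))\quad Q\text{-a.e.},\qquad\|i_Q\|_p^p\le CD^p\Lambda(\delta)\|\mu\|_p^p .$$
*Its curves stay within distance $C\delta D$ of the union of the geodesics joining the two supports.*

*Proof.* Let $\nu$ be finitely atomic. Split $\mu$ according to the conditions $2^{-j}D<R\le2^{1-j}D$, $j\ge1$, and according to a fixed finite partition of $S$ into sets of diameter at most $\frac14$. After a dilation, Proposition 3.2 applies to each piece. Scaling back, the intensity of a piece has norm at most $C2^{-j}D\Lambda(\delta)^{1/p}\|\mu\|_p$. Summing these bounds proves the theorem in this case, with curves of speed at most $3D$.

In general, approximate $\nu$ weakly by finitely atomic measures of the same mass on $\operatorname{supp}\nu$. By the speed bound, the corresponding traffic plans live on a fixed compact set of horizontal curves. A subsequence therefore converges to a traffic plan $Q$, whose endpoints form an optimal plan by continuity of $W_1$.

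Lengths with continuous nonnegative weights are lower semicontinuous. So the length bound passes to the limit, and $i_Q$ is dominated by any weak $L^p$ limit of the intensities. The last assertion also passes to the limit. ∎

### 3.3. Sharpness

**Theorem 3.4.** *Suppose that $\nu(\{y\})>0=\mu(\{y\})$ for some $y$. Then there are $c,\delta_1>0$, depending on $n,p,\mu,\nu$, such that for $0<\delta\le\delta_1$ every traffic plan with $\Delta(Q)\le\delta^3$ satisfies*
$$\|i_Q\|_p^p\ge c\,\Lambda(\delta).$$

*Proof.* Assume $y=0$ and let $a=\nu(\{0\})$. Choose $R_0>0$ with $\mu(\{R\le R_0\})\le a/4$. By Markov's inequality, a set of curves of mass at least $a/2$ start at $0$, end at a point $x$ with $R(x)>R_0$, and have length at most $R(x)+4\delta^3/a$.

Let $z=(\zeta,t)$ lie on such a curve, with $\delta\le R(z)\le R_0/2$. Then
$$R(z)+d(z,x)\le R(x)+4\delta^3/a .$$
On the other hand, passing through $(\zeta,0)$ and using Lemma 2.1(1),
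$$R(x)\le|\zeta|+R(z^{-1}x+t)\le|\zeta|+d(z,x)+8\pi|t|/R_0 .$$
By Lemma 2.1(3), $t^2/R(z)^3\le C(\delta^3+|t|)$. Since $\delta\le R(z)$, this gives $|t|\le CR(z)^3$.

Thus, for $\delta\le r\le R_0/4$, these curves cross the annulus $\{r<R<2r\}$ inside a set of volume at most $Cr^{N+1}$. They give it intensity at least $ar/2$. By Hölder's inequality,
$$\int_{\{r<R<2r\}}i_Q^p\,dx\ge c\,r^{p-(N+1)(p-1)}=c\,r^{1-b}.$$
It remains to sum over $r=2^j\delta\le R_0/4$. ∎

**Remark 3.5.** Letting $\delta\to0$, we see that under this hypothesis no horizontal transport density lies in $L^{(N+1)/N}$. The exponent $\frac N{N-1}$ in Theorem 3.3 is sharp too. Indeed, using the full volume $Cr^N$ of the annulus, every traffic plan satisfies $\int_{\{r<R<2r\}}i_Q^p\ge cr^{p-b}$ for small $r$. The dyadic sum diverges when $p\ge\frac N{N-1}$.

### 3.4. Stability of 1-Lipschitz functions

Because Theorem 3.3 is uniform in $\nu$, it has a dual form. Let $U$ be the closed unit ball. For a $d$-Lipschitz function $u$ on $\mathbb H^n$, let
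$$u_*(x)=\min_{y\in U}\,[u(y)+d(x,y)].$$
This is the largest 1-Lipschitz function below $u$ on $U$.

**Theorem 3.6.** *Let $N<q<N+1$ and suppose $\eta:=\|(|\nabla_Hu|-1)_+\|_{L^q(\mathbb H^n)}\le1$. Then*
$$\|u-u_*\|_{L^q(U)}\le C(n,q)\,\eta^{\frac{3q}{2q+N+1}},$$
*and the exponent cannot be increased. For $q>N+1$ the inequality holds with exponent $1$.*

*Proof.* Take $0\le\mu\in L^p(U)$ with $\|\mu\|_p\le1$. Let $\nu=T_\#\mu$, where $T(x)$ is a Borel choice of minimizer in the definition of $u_*(x)$, and let $Q$ be given by Theorem 3.3. Since $i_Q\ll dx$, mollifying $u$ shows that $\int u\,d(\mu-\nu)\le\int|\nabla_Hu|\,di_Q$. Hence
$$\int(u-u_*)\,d\mu\le\int|\nabla_Hu|\,di_Q-W_1\le C\delta^3+C\eta\,\Lambda(\delta)^{1/p}.$$
If $q>N+1$ or $\eta=0$, let $\delta\to0$. Otherwise take $\delta=\delta_0\eta^{q/(2q+N+1)}$. The supremum over $\mu$ gives the inequalities.

For sharpness, let $\chi$ be a smooth even cutoff, equal to $1$ on $[0,1]$, nonincreasing on $[1,2]$ and zero beyond $2$. Put
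$$u=R+\delta^3\big(1-\chi(R/\delta)\big)\chi(R)\chi(k).$$
By (2.3), $|\nabla_Hu|^2=(\partial_Ru)^2+(\partial_ku)^2/(R^4B^2)$. So, for small $\delta$, the function $(|\nabla_Hu|-1)_+$ is at most $C\delta^6R^{-4}$ and vanishes outside $\{\delta\le R\le2,\ |k|\le2\}$. By (2.2), $\eta^q\le C\delta^{2q+N+1}$. On the other hand $u_*\le R$, so $u-u_*\ge\delta^3$ on the fixed set $\{\frac12\le R\le1,\ |k|\le1\}$. ∎

## 4. The small congestion limit in $\mathbb H^n$

### 4.1. Order of the additional cost

From now on $\mu\in L^p$ and $\nu$ are compactly supported probability measures. The congestion function $g_\varepsilon(i)=1+\varepsilon i^{p-1}$ has primitive $i+\frac\varepsilon pi^p$, so the additional cost due to congestion is
$$E_\varepsilon=\inf_Q\Big\{i_Q(\mathbb H^n)+\frac\varepsilon p\|i_Q\|_p^p\Big\}-W_1 .$$

**Theorem 4.1.** *Let*
$$\omega(\varepsilon)=\begin{cases}\varepsilon&\text{if }b<1,\\ \varepsilon\log(1/\varepsilon)&\text{if }b=1,\\ \varepsilon^{3/(2+b)}&\text{if }b>1.\end{cases}$$
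*For small $\varepsilon$ we have $E_\varepsilon\le C\omega(\varepsilon)$, with $C$ depending only on $n,p,D,\|\mu\|_p$. If $\nu$ has an atom, then also $E_\varepsilon\ge c\,\omega(\varepsilon)$ for some $c>0$.*

*Proof.* Let $\delta$ be small. Theorem 3.3 gives $E_\varepsilon\le C(\delta^3+\varepsilon\Lambda(\delta))$. If $\nu$ has an atom, Theorem 3.4 and (2.5) give $E_\varepsilon\ge\min\{\delta^3,c\,\varepsilon\Lambda(\delta)\}$. Choose $\delta$ with $\delta^3=\varepsilon\Lambda(\delta)$. Then $\delta^3$ is comparable to $\omega(\varepsilon)$. ∎

### 4.2. The boundary layer at an atom

Assume henceforth that $b\ge1$. The *profile* of a compactly supported measure $\mu'\in L^p$ is its image $f$ under $x\mapsto(v,k)\in S\times\mathbb R$. By (2.2) and Hölder's inequality, $\|f\|_p\le C\|\mu'\|_p$, where $C$ depends on $n$, $p$ and a bound for $R$ on the support.

**Definition 4.2.** Let $(m_r)_{0<r\le\infty}$ be a narrowly continuous family of finite positive measures on $S\times\mathbb R$, and let $\beta(r,v,k)$ be a Borel function. The pair $(m,\beta)$ is *admissible for $f$* if
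$$\partial_rm+\partial_k(\beta m)=0,\qquad m_\infty=f,\qquad\mathcal E:=\frac1{72}\int_0^\infty\!\!\int r^4\beta^2\,dm_r\,dr<\infty .$$
For an interval $I$ put $\mathcal F_I=12^{p-1}\int_Ir^{-b}\|m_r\|_p^p\,dr$. For $b>1$ define
$$K(f)=\inf\Big\{\mathcal E+\tfrac1p\mathcal F_{(0,\infty)}:(m,\beta)\text{ admissible for }f\Big\}.$$

The direction $v$ enters only as a parameter. In the time variable $\tau=r^{-3}$ the constraint is a continuity equation with initial datum $f$. If $\tilde\beta$ is its velocity, then
$$\mathcal E=\frac1{24}\iint\tilde\beta^2\,dm\,d\tau,\qquad\mathcal F_{(0,\infty)}=\frac{12^{p-1}}3\int_0^\infty\tau^{\frac{b-4}3}\|m\|_p^p\,d\tau.\tag{4.1}$$

We use two standard facts about nonnegative distributional solutions of the continuity equation with bounded mass and finite kinetic energy [1, Lemma 8.1.2 and Theorem 8.2.1]. Such a solution has a narrowly continuous representative of constant mass. Moreover, it is the family of time marginals of a measure on integral curves of the velocity (the superposition principle).

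**Proposition 4.3.** *Let $Q_j$ be traffic plans with intensities in $L^p$, whose curves start at $0$ and whose final marginals $\mu_j\le\mu$ converge weakly to $\mu'$. Let $f$ be the profile of $\mu'$. Suppose $\delta_j\to0$ and $\Delta(Q_j)=O(\delta_j^3)$. Then there are a subsequence and a pair admissible for $f$ such that, for all $0<r_0<r_1<\infty$,*
$$\mathcal E\le\liminf_j\delta_j^{-3}\Delta(Q_j),\qquad\mathcal F_{(r_0,r_1)}\le\liminf_j\delta_j^{b-1}\int_{\{r_0<R/\delta_j<r_1\}}i_{Q_j}^p\,dx .$$

*Proof.* **Stopping the curves.** Fix $\eta>0$ and consider the curves whose endpoint $x$ has $R(x)\ge\eta$. Let $z$ be the first point of the curve with $R(z)=\eta$. The quantity $R(z)+d(z,x)-R(x)$ is continuous in $(z,x)$, and is at most the detour of the curve. For $x\notin L$ it vanishes only at $z=\Gamma(\eta,v(x),k(x))$. Since $\mu_j\le\mu$, the endpoint lies in a fixed compact set disjoint from $L$, up to uniformly small mass. Hence $(v,k)(z)-(v,k)(x)\to0$ in $Q_j$-measure on these curves.

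By a diagonal argument, the same holds with radii $\eta_j\to0$ such that $\eta_j/\delta_j\to\infty$. The mass of the curves with $R(x)<\eta_j$ tends to zero. Now stop every curve when it first reaches $R=\eta_j$. This increases neither detour nor intensity, and the law of $(v,k)$ at the stopping point tends to $f$.

Parametrize the stopped curves by arclength, write $\iint$ for integration with respect to $ds\,dQ_j$, and put $\Delta_j=\Delta(Q_j)$. Then $\iint(1-\dot R)\le\Delta_j$. Writing $1=\dot R+(1-\dot R)$, we obtain for bounded Borel $g\ge0$
$$\iint g(R)\le\int_0^\infty g(R)\,dR+\Delta_j\sup g.\tag{4.2}$$

**Compactness.** Discard the times spent in $L$. Let $m^j$ and $w^j$ be the images of $\delta_j^{-1}ds\,dQ_j$ and $\dot k\,ds\,dQ_j$ under the map $(r,v,k)=(R/\delta_j,v,k)$. By (4.2), Lemma 2.2(1) and the Cauchy–Schwarz inequality,
$$m^j(\{r\in I\})\le|I|+\Delta_j/\delta_j,\qquad|w^j|(\{r\ge\bar r\})\le C(\bar r^{-3}+\delta_j^2\bar r^{-4})^{1/2}.\tag{4.3}$$
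Along a subsequence these measures converge locally weakly to some $m$ and $w$. Moreover $m=m_r\,dr$, with $m_r$ of mass at most one.

By Jensen's inequality and Lemma 2.2(1),
$$\frac12\int r^4B(\delta_jrk)^2\Big|\frac{dw^j}{dm^j}\Big|^2dm^j\le\delta_j^{-3}\Delta_j .$$
By (2.2), the density of $m^j$ is at most $R^NG\,i_{Q_j}$. Thus
$$\int_{\{r_0<r<r_1\}}r^{-b}G(\delta_jrk)^{1-p}(m^j)^p\le\delta_j^{b-1}\int_{\{r_0<R/\delta_j<r_1\}}i_{Q_j}^p\,dx .$$
On compact sets, $B(\delta_jrk)\to\frac16$ and $G(\delta_jrk)\to\frac1{12}$ uniformly. Lower semicontinuity of these convex functionals (see [17, Chapters 5 and 7]) gives $w=\beta m$ and both asserted inequalities.

**Admissibility.** Let $\varphi(r,v,k)$ be smooth, zero for small $r$ and for large $|k|$, and independent of $r$ for large $r$. For large $j$, the function $\varphi(R/\delta_j,v,k)$, extended by zero to $L$, is smooth on $\{R\le\eta_j\}$, and is supported there in $\{|\theta|\le1\}$. The integral of its derivative along the stopped curves equals
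$$\int\partial_r\varphi\,dm^j+\int\partial_k\varphi\,dw^j+O(\Delta_j/\delta_j)+O(\Delta_j^{1/2}/\delta_j).$$
The first error comes from replacing $\dot R$ by $1$. The second bounds the term containing $\dot v$, by Lemma 2.2(1). Both tend to zero. Evaluating the same integral at the stopping points, and using (4.3) for large $r$, we find
$$\int(\partial_r\varphi+\beta\,\partial_k\varphi)\,dm=\int\varphi(\infty,v,k)\,df .$$
This is the continuity equation with $m_\infty=f$. ∎

**Proposition 4.4.** *Let $\mu'\in L^p$ be compactly supported with profile $f$, and let $a>0$. There are a measure $\mu''\le\mu'$ with $\|\mu'-\mu''\|_p\le a$ and, for small $\delta$, traffic plans $Q_\delta$ from $0$ to $\mu''$ with the following properties as $\delta\to0$.*

1. *For each $\eta>0$, $i_{Q_\delta}$ stays bounded in $L^p(\{R\ge\eta\})$.*
2. *If $b>1$, then $\limsup\big[\delta^{-3}\Delta(Q_\delta)+\frac1p\delta^{b-1}\|i_{Q_\delta}\|_p^p\big]\le K(f)+a$.*
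3. *If $b=1$, then $\Delta(Q_\delta)=O(\delta^3)$ and $\limsup\|i_{Q_\delta}\|_p^p/\log(1/\delta)\le12^{p-1}\|f\|_p^p+a$.*

*Proof.* **Smooth competitors.** Let $b>1$. We may assume $K(f)<\infty$. We construct $0<r_0<r_1$ and a smooth solution $(m,\beta)$ on $\{r\ge r_0\}$ which vanishes for large $|k|$, and has $\beta=0$ and $m_r=\hat f$ for $r\ge r_1$. Its cost on $\{r\ge r_0\}$ will be at most $K(f)$ plus an arbitrarily small error. The quantities $\|\hat f-f\|_1$ and
$$\mathcal R=r_0^3\int k^2\,dm_{r_0}+r_0^{1-b}\|m_{r_0}\|_p^p$$
will also be arbitrarily small.

Represent an almost optimal pair by a measure on paths $(v,\kappa(\tau))$, $\tau\ge0$. Discard the paths with $|\kappa(0)|+\int\dot\kappa^2>M$, where $M$ is large, and extend the others as constants to $\tau<0$. Replace each path by $(Ov,\kappa(\tau-\tau')+k')$. Here $(O,\tau',k')$ is chosen independently, with a smooth compactly supported density on $SO(2n)\times(0,\infty)\times\mathbb R$ concentrated near $(\mathrm{Id},0,0)$.

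The resulting density and flux are smooth, and the flux vanishes for small $\tau$. By convexity, $\mathcal E$ does not increase. The weight in (4.1) is decreasing and integrable at $0$, so $\mathcal F$ increases by an arbitrarily small amount. The new initial density $\hat f$ is close to $f$ in $L^1$.

On each path $\kappa(\tau)^2/\tau\to0$ as $\tau\to\infty$, with a uniform bound for $\tau\ge1$. So the first term of $\mathcal R$ tends to zero with $r_0$. The second has lower limit zero, because $\mathcal F_{(0,\infty)}<\infty$. Fix $r_0$ with $\mathcal R$ small.

For $r\ge r_0$ the density is supported in a bounded range of $k$. Add to it a small multiple of a nonnegative function of $k$ of class $C_c^\infty$ which is positive on that range, keeping the flux unchanged. The quotient $\beta$ of flux by density is then smooth, and the construction is complete.

If $b=1$, simply take $r_0=r_1=1$, $\beta=0$ and $m_r=\hat f$, with $0\le\hat f\in C_c^\infty$ close to $f$ in $L^1\cap L^p$.

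**The curves.** To each $(v,k)\in\operatorname{supp}\hat f$ we attach a curve parametrized by its distance $R$ from $0$, and we give $(v,k)$ the law $\hat f$. For $R\ge\delta r_1$ the curve is the geodesic $\Gamma(R,v,k)$.

For $R=\delta r$ with $r_0\le r\le r_1$, its polar coordinates solve, backwards from $r_1$,
$$\frac{dk}{dr}=\beta(r,v,k),\qquad\frac{dv}{dr}=-\delta rA(\delta rk)\,\beta(r,v,k)\,Jv .$$
By Lemma 2.2(2) this arc is horizontal, with speed $(1+\delta^2r^4B^2\beta^2)^{1/2}$. As $\delta\to0$ the flow converges in $C^1$ to that of $\beta\,\partial_k$. So the transported densities converge uniformly to $m_r$, with supports in a fixed compact set. By (2.2), these arcs contribute $\delta^3(\mathcal E+o(1))$ to the detour and $\delta^{1-b}(\mathcal F_{(r_0,r_1)}+o(1))$ to $\int i^p$.

For $R\le R_0:=\delta r_0$, keep $\theta=kR$ constant and let $v$ evolve as in Lemma 2.2(2). The curve spirals into $0$ with speed $(1+B^2\theta^2)^{1/2}$, so this arc has detour at most $CR_0\theta^2$. The map taking $(v,k)$ at radius $R_0$ to $(v,k)$ at radius $R$ has Jacobian $R_0/R$. Since $b<p$,
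$$\int_0^{R_0}R^{-b}(R/R_0)^{p-1}dR=\frac{R_0^{1-b}}{p-b}.$$
Hence, for small $\delta$, these arcs contribute at most $C\delta^3\mathcal R$ to the detour and $C\delta^{1-b}\mathcal R$ to $\int i^p$, with $C=C(n,p)$.

**The endpoints.** Put
$$\mu''=\min\{1,\hat f/f\}(v,k)\,\mathbf 1_{\{R>\eta_0\}}\,\mu' .$$
If $\eta_0$ and $\|\hat f-f\|_1$ are small, then $\mu'-\mu''$ has small mass. It is dominated by $\mu'$, so it also has small $L^p$ norm. Define $Q_\delta$ by joining $0$ to $x$, distributed according to $\mu''$, with the curve attached to $(v(x),k(x))$. The profile of $\mu''$ is at most $\hat f$, so the contributions computed above are upper bounds.

For small $\delta$, the intensity on $\{R\ge\eta\}$ is at most $C\int_{c\eta}^1(H_s)_\#\mu'\,ds$, and (1) follows from (2.4). On $\{R\ge\delta r_1\}$ the intensity is at most $\hat f/(R^NG)$. Using this bound for $R<\eta$, with $\eta$ arbitrarily small, we get
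$$\int_{\{R\ge\delta r_1\}}i_{Q_\delta}^p\,dx\le\big(12^{p-1}\|\hat f\|_p^p+o(1)\big)\Lambda(\delta r_1).$$
For $b>1$ the right side is $\delta^{1-b}(\mathcal F_{(r_1,\infty)}+o(1))$. Adding the three regions proves (2) and (3). ∎

**Theorem 4.5.** *Let $\nu$ be purely atomic, with finitely or countably many atoms $y$. Let $f_y$ be the profile of the left translate of $\mu_y$ by $y^{-1}$. If $p=\frac{N+1}N$, then*
$$\lim_{\varepsilon\to0}\frac{E_\varepsilon}{\varepsilon\log(1/\varepsilon)}=\frac{12^{p-1}}{3p}\sum_y\|f_y\|_p^p .$$
*If $\frac{N+1}N<p<\frac N{N-1}$, then*
$$\lim_{\varepsilon\to0}\frac{E_\varepsilon}{\varepsilon^{3/(2+N(p-1))}}=\sum_yK(f_y).$$
*Both limits are positive and finite.*

*Proof.* Put $\delta=\varepsilon^{1/(2+b)}$, so that $\varepsilon=\delta^3\delta^{b-1}$.

**Upper bound.** Apply Proposition 4.4 at each atom of a finite set $Y$. By its property (1), the resulting intensities $i_y$ satisfy
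$$\Big\|\sum_{y\in Y}i_y\Big\|_p\le\Big(\sum_{y\in Y}\|i_y\|_p^p\Big)^{1/p}+O(1).$$
Apply Theorem 3.3 to the marginals $\tilde\mu,\tilde\nu$ of the remaining part of the optimal plan. This gives a traffic plan with detour at most $C\delta^3\|\tilde\mu\|_1$ and with $\|i\|_p^p\le C\Lambda(\delta)\|\tilde\mu\|_p^p$. The endpoints of the sum of all these plans form an optimal plan, so equality holds in (2.5). Letting first $\varepsilon\to0$, then $a\to0$, and then $Y$ increase to the set of all atoms gives the upper bounds.

**Lower bound.** Let $Q_\varepsilon$ be optimal up to an error $\varepsilon$. By Theorem 4.1, $\Delta(Q_\varepsilon)=O(\omega(\varepsilon))$. Split $Q_\varepsilon$ according to the starting atom $y$, and let $\mu_{\varepsilon,y}\le\mu$ be the final marginals of the pieces. Any subsequential limits of these have masses $\nu(\{y\})$, add up to $\mu$, and define an optimal plan. By Lemma 2.3, $\mu_{\varepsilon,y}\rightharpoonup\mu_y$.

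If $b>1$, take a sequence realizing the lower limit and apply Proposition 4.3 at each $y\in Y$. The detours add, and the annuli around different atoms of $Y$ are eventually disjoint. Letting $r_0\to0$ and $r_1\to\infty$ gives $\liminf\delta^{-3}E_\varepsilon\ge\sum_{y\in Y}K(f_y)$.

If $b=1$, fix $0<\gamma<\frac16$ and take any radii $\rho_\varepsilon\in[\varepsilon^{1/3-\gamma},\varepsilon^\gamma]$. Then $\Delta(Q_\varepsilon)=o(\rho_\varepsilon^3)$. So Proposition 4.3, applied at scale $\rho_\varepsilon$, gives $\mathcal E=0$ and hence $m_r\equiv f_y$. It follows that
$$\int_{\{\rho_\varepsilon<d(y,\cdot)<2\rho_\varepsilon\}}i_{Q_\varepsilon}^p\,dx\ge12^{p-1}\|f_y\|_p^p\log2-o(1).$$
The error is uniform, because the radii were arbitrary. Sum over the $(\frac13-2\gamma)\log_2(1/\varepsilon)+O(1)$ dyadic radii in this range and over $y\in Y$, and let $\gamma\to0$.

In both cases we finally let $Y$ increase. Positivity and finiteness follow from Theorem 4.1. ∎

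### 4.3. Horizontal Wardrop equilibria

Let $\Omega$ be a bounded domain with $C^{1,1}$ boundary that contains all geodesics joining the supports of $\mu$ and $\nu$. Our competitors stay within distance $O(\delta)$ of these geodesics. So Theorems 4.1 and 4.5 remain true when the curves are confined to $\overline\Omega$. By [10, Section 5], the confined problem has minimizers, and these are exactly the horizontal Wardrop equilibria for $g_\varepsilon$.

**Corollary 4.6.** *Let $\nu$ be purely atomic and $\frac{N+1}N<p<\frac N{N-1}$. Put $\alpha=\frac3{2+b}$ and $K=\sum_yK(f_y)$. The intensity $i_\varepsilon$ of a horizontal Wardrop equilibrium satisfies*
$$\int i_\varepsilon\,dx=W_1+(1-\alpha+o(1))K\varepsilon^\alpha,\qquad\frac\varepsilon p\int i_\varepsilon^p\,dx=(\alpha+o(1))K\varepsilon^\alpha .$$
*Its total travel cost $\int i_\varepsilon\,g_\varepsilon(i_\varepsilon)\,dx$ exceeds the least possible total travel cost by*
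$$\big(1+\alpha(p-1)-p^\alpha+o(1)\big)K\varepsilon^\alpha .$$

*Proof.* Let $I_\varepsilon=\frac\varepsilon p\int i_\varepsilon^p$. Using the equilibrium as a competitor gives $E_{\lambda\varepsilon}\le E_\varepsilon+(\lambda-1)I_\varepsilon$ for every $\lambda>0$. Divide by $\varepsilon^\alpha$, apply Theorem 4.5, and let $\lambda\to1$ from either side. This gives $I_\varepsilon/\varepsilon^\alpha\to\alpha K$, and hence the first two formulas.

The total travel cost of a plan is $\int(i+\varepsilon i^p)\,dx$. At equilibrium it equals $W_1+E_\varepsilon+(p-1)I_\varepsilon$, while its minimum is $W_1+E_{p\varepsilon}$. Subtracting gives the last formula. ∎
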